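\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\dO}{{\partial\Omega}}
\newcommand{\Hd}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathds 1}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{Regularity of the optimal sets in the optimisation\\ of non-constant Robin coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $u_\beta$ solve $-\Delta u_\beta=f$ in a $\mathscr C^2$ domain $\Om\subset\R^d$, with $\partial_\nu u_\beta+\beta u_\beta=0$ on $\dO$. Mazari and Privat proved that a coefficient maximising $\int_{\dO}j(u_\beta)$, with $j$ increasing, among the functions $0\leq\beta\leq1$ of given integral is the characteristic function of a measurable set. Under the same assumptions, we show that this set can be taken open, that it has finite perimeter, and that its boundary is of class $\mathscr C^{1,\gamma}$ outside a closed set of dimension at most $d-5$. There are no singular points when $d\leq4$; in the plane, the set is a finite union of arcs. The result also covers local maximisers, distributed criteria and the compliance. The proof goes through a blow-up to the unstable obstacle problem for the half-Laplacian, which we show to have no homogeneous minimiser over $\R^n$ for $n\leq3$.
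\end{abstract}

\noindent\textbf{Keywords:} Robin boundary conditions, Bilinear optimal control, Shape optimisation, Unstable free boundary problems.

\medskip
\noindent\textbf{AMS classification:} 49Q10, 49N60, 35R35.

\section{Introduction}
\subsection{Scope of the article and setting}
\subsubsection{Informal presentation}
Suppose that a heated body has to be insulated everywhere except on a part $\Gamma$ of its boundary, of prescribed area, where a Robin condition holds. One wishes to place $\Gamma$ so as to keep the temperature high. Maximising sequences of sets could a priori homogenise into a density. The main theorem of Mazari and Privat \cite{MP} rules this out: optimal densities are \emph{bang-bang}, so that an optimal set exists. That set is only known to be measurable. The theorem leaves open, for instance, that it is a Cantor set of positive length in the boundary of a planar domain.

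The purpose of this article is to show that optimal sets are classical geometric objects. We first fix the setting. The results are stated in section \ref{Se:Res}, the method is described in section \ref{Se:Tech}, and earlier work is discussed in section \ref{Se:Bib}.

\subsubsection{Problem under consideration}
\paragraph{Admissible class and state equation.} Let $d\geq2$, let $\Om\subset\R^d$ be a bounded connected open set of class $\mathscr C^2$, and let $0<V_0<\Hd^{d-1}(\dO)$. We set
$$\mathcal B(\dO):=\Big\{\beta\in L^\infty(\dO):\ 0\leq\beta\leq1,\ \int_\dO\beta=V_0\Big\}.$$
For $\beta\in\mathcal B(\dO)$, the state $u_\beta\in W^{1,2}(\Om)$ is defined by
$$-\Delta u_\beta=f\ \text{ in }\Om,\qquad \partial_\nu u_\beta+\beta u_\beta=0\ \text{ on }\dO.$$

\paragraph{Criteria.} Our assumptions are those of \cite{MP}:
\begin{equation}\label{H}\tag{$\mathbf H$}
f\in L^\infty(\Om),\quad f\geq0,\quad f\not\equiv0,\qquad j\in\mathscr C^2([0,\infty)),\quad j'>0\text{ on }(0,\infty).
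\end{equation}
We fix a constant $\varrho_0\geq0$ and a function $0\leq\varrho_1\in L^\infty(\Om)$, not both zero, and study
\begin{equation}\label{P}\tag{$\mathbf P$}
\max_{\beta\in\mathcal B(\dO)}\mathcal J(\beta),\qquad \mathcal J(\beta):=\varrho_0\int_\dO j(u_\beta)+\int_\Om\varrho_1\,j(u_\beta).
\end{equation}
This contains the boundary criterion $(\varrho_0,\varrho_1)=(1,0)$ of \cite[Theorem 1]{MP}, the distributed criterion $(0,1)$ of \cite[Theorem 2]{MP}, and the compliance $\int_\Om fu_\beta$. Maximisers exist by the direct method. A \emph{local maximiser} is an element of $\mathcal B(\dO)$ that maximises $\mathcal J$ in one of its $L^1(\dO)$-neighbourhoods in $\mathcal B(\dO)$.

\subsection{Main results}\label{Se:Res}
\begin{center}\fbox{\textsf{Structure of the optimal sets}}\end{center}

\begin{theorem}\label{Th:Main}
There exists $\gamma=\gamma(d)\in(0,1)$ with the following property. Assume \eqref{H} and let $\beta^*$ be a local maximiser for \eqref{P}. Then $\beta^*=\one_{\Gamma^*}$ a.e., where $\Gamma^*$ is an open subset of $\dO$ whose relative boundary $\partial\Gamma^*$ satisfies:
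\begin{itemize}
\item[(i)] outside a compact set $\Sigma^*\subset\partial\Gamma^*$, it is a $\mathscr C^{1,\gamma}$ hypersurface of $\dO$, and $\Gamma^*$ lies locally on one side of it;
\item[(ii)] $\Sigma^*=\emptyset$ if $d\leq4$, and $\Sigma^*$ has Hausdorff dimension at most $d-5$ if $d\geq5$;
\item[(iii)] there is $C$ such that $\Hd^{d-2}(\partial\Gamma^*\cap B_r(y))\leq Cr^{d-2}$ for all $y\in\dO$ and $r>0$. In particular $\Gamma^*$ has finite perimeter.
\end{itemize}
\end{theorem}

Thus $\partial\Gamma^*$ is a finite set if $d=2$. It is a finite disjoint union of closed $\mathscr C^{1,\gamma}$ curves if $d=3$, and of closed $\mathscr C^{1,\gamma}$ surfaces if $d=4$. We do not claim that $\gamma$ or the bound $d-5$ is optimal.

\begin{center}\fbox{\textsf{The limit problem in a half-space}}\end{center}

From now on $n:=d-1$, $H:=\R^n\times(0,\infty)$, points of $\overline H$ are written $X=(x,z)$, and $\R^n$ is identified with $\partial H$. We write $t^\pm=\max(\pm t,0)$. Let $\G_n$ be the set of functions $U\in\mathscr C^0(\overline H)\cap W^{1,2}_{\rm loc}(\overline H)$ that minimise
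\begin{equation}\label{Eq:E}
E(U):=\int_H|\nabla U|^2-2\int_{\R^n}U^+
\end{equation}
with respect to perturbations with compact support in $\overline H$. An element of $\G_n$ that is positively homogeneous of degree one is called a \emph{cone}. Point (ii) above rests on our second result.

\begin{theorem}\label{Th:Cone}
If $n\leq3$, then $\G_n$ contains no cone.
\end{theorem}

\subsection{Comments on the proofs and technical context}\label{Se:Tech}
\paragraph{From optimality to a free boundary problem.} The set $\Gamma^*$ is described by the sign of a switch function $v$, which solves no evident minimisation problem. We start from an idea of \cite{MP}: the second derivative of $\mathcal J$ controls a Dirichlet integral weighted by the quotient of the adjoint state by the state. We prove a dual version of this estimate for perturbations of finite amplitude. Combined with a cheap way of restoring the volume constraint, it shows that blow-ups of $v$ minimise \eqref{Eq:E} when $d\geq3$. The case $d=2$ is critical for this argument, and is settled by comparing logarithmic terms. The bang-bang property is not used; it comes out at the end.

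\paragraph{Regular points.} The function $v$ is not Lipschitz: at regular points its slope at scale $r$ is about $\frac1\pi\log\frac1r$. We use this growth to drive an improvement of flatness. Following a logarithmically growing coefficient from scale to scale is an idea of Andersson, Shahgholian and Weiss \cite{ASW}.

\paragraph{Singular points.} To exclude cones we take unions and intersections of a set with its deformations in a fixed direction, as Savin and Valdinoci \cite{SV} and Cinti, Serra and Valdinoci \cite{CSV} do for nonlocal perimeters. Comparing the set with one deformation loses a factor $2$, which cannot be afforded when $n=3$. We recover it by also comparing the forward and the backward deformations with each other. We then insert radial test functions of Hardy type, as is classical for minimal cones (see \cite{CCS} in the nonlocal case). The last steps are Federer's dimension reduction and a covering argument of the type used in \cite{HHL}.

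\subsection{Related works and bibliographical references}\label{Se:Bib}
\paragraph{Bilinear control problems.} We know of no earlier regularity result for the optimal sets of \eqref{P}. The closest work is that of Ferreri, Mazari-Fouquer and Prunier \cite{FMP}, which builds on \cite{MW,CKT} and concerns controls acting in the interior. They reduce such problems to unstable free boundary problems, and obtain $\mathscr C^{2,\gamma}$ boundaries in dimension two. In higher dimensions they treat the penalised problem, up to a singular set of codimension two, and the volume constrained problem is left open. In Theorem \ref{Th:Main} the constraint is kept in every dimension, and the singular set has codimension at least four in $\dO$. The equations differ, so neither result contains the other.

\paragraph{Fractional unstable problems.} Allen and Smit Vega Garcia \cite{AS} studied \eqref{Eq:E} and its analogue for $(-\Delta)^s$. They proved a Weiss monotonicity formula and, for $s>\frac12$, that the singular set has codimension at least two in $\R^n$. Our case is $s=\frac12$, where their second variation does not exclude singular solutions. For the fractional composite membrane problem, Gonz\'alez, Lee and Lee \cite{GLL} show that optimal sets are sublevel sets when $s\leq\frac12$, and leave the regularity of their boundary open. Finally, the flatness of stable nonlocal minimal cones in $\R^3$ is the subject of \cite{CCS,Flat}. The kernel there is $|x|^{-3-s}$ with $0<s<1$, whereas ours is $|x|^{-2}$, which is not integrable at infinity.

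\section{Preliminary material}\label{Se:Prelim}
\paragraph{The Robin problem.} Let $\mathfrak a_\beta(w,\phi):=\int_\Om\nabla w\cdot\nabla\phi+\int_\dO\beta w\phi$. We use the following standard facts. They are proved in \cite[Section 2 and Appendix B]{MP} for $g_0=0$, and a bounded $g_0$ does not affect the arguments.

\begin{lemma}\label{Le:Robin}
The forms $\mathfrak a_\beta$, $\beta\in\mathcal B(\dO)$, are uniformly coercive on $W^{1,2}(\Om)$. If $-\Delta w=g_1$ in $\Om$ and $\partial_\nu w+\beta w=g_0$ on $\dO$, then $\|w\|_{W^{1,q}(\Om)}\leq C_q(\|g_0\|_\infty+\|g_1\|_\infty)$ for all $q<\infty$, uniformly in $\beta$. If $g_0,g_1\geq0$ are bounded and not both zero, then $\min_{\overline\Om}w>0$.
\end{lemma}

\paragraph{The Neumann problem in a half-ball.} Let $B_r^+:=B_r\cap H$ and $B_r':=B_r\cap\R^n$. The norm of $L^\infty(B_1^+)$ is written $\|\cdot\|$. We say that $W$ \emph{has flux $q$} in $B_r^+$ if $\Delta W=0$ in $B_r^+$ and $-\partial_zW=q$ on $B_r'$, in the weak sense. Let $K$ be twice the fundamental solution of $-\Delta$ in $\R^{n+1}$, and $K*q(X):=\int_{\R^n}K(X-x')q(x')\,dx'$. If $q$ is bounded, even reflection shows that
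\begin{equation}\label{Eq:Split}
W-K*(q\one_{B_r'})\ \text{ extends to a harmonic function in $B_r$, even in $z$.}
\end{equation}
In particular, bounded families of functions with bounded fluxes are, locally in $B_r^+\cup B_r'$, equicontinuous and bounded in $W^{1,2}$. We set $\omega(t):=t(1+\log\frac1t)$ for $0<t\leq1$.

\begin{lemma}\label{Le:Lin}
There is $C_1=C_1(d)\geq1$ with the following property. Let $w$ be continuous, with $w(0)=0$ and $\|w-W\|\leq\sigma$, where $W$ has flux $q$ in $B_1^+$. Assume that $|q|\leq\one_{\{|x\cdot e|\leq\e\}}$ for a unit vector $e$ and some $\e\in(0,1]$. Then there is $c\in\R^n$ such that $|c|\leq C_1(\|w\|+\sigma+\omega(\e))$ and, for $0<\theta\leq\frac12$,
$$\|\theta^{-1}w(\theta\,\cdot)-c\cdot x\|\leq C_1\theta\|w\|+C_1\theta^{-1}(\sigma+\omega(\e)).$$
\end{lemma}

\paragraph{A dual description of $\G_n$.} Given a function $0\leq\chi\leq1$, we call $h$ \emph{admissible for $\chi$} if it has compact support and $0\leq\chi+h\leq1$. No condition is put on $\int h$. If $0\leq\chi_k\leq1$ and $\chi_k\rightharpoonup\chi$ weakly-$*$, then (with $0/0=0$)
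\begin{equation}\label{Eq:hk}
h_k:=\frac{h^+}{1-\chi}(1-\chi_k)-\frac{h^-}{\chi}\chi_k\ \text{ is admissible for $\chi_k$, and }h_k\rightharpoonup h .
\end{equation}

\begin{lemma}\label{Le:Dual}
A function $U\in\mathscr C^0(\overline H)\cap W^{1,2}_{\rm loc}(\overline H)$ belongs to $\G_n$ if and only if it has in $H$ a flux $\chi$ such that $\one_{\{U>0\}}\leq\chi\leq\one_{\{U\geq0\}}$ and
\begin{equation}\label{Eq:Dual}
2\int_{\R^n}h\phi-\int_H|\nabla\phi|^2\leq-2\int_{\R^n}hU
\end{equation}
for all $h$ admissible for $\chi$ and all $\phi\in\mathscr C^1_c(\overline H)$. In that case $\{U(\cdot,0)=0\}$ is negligible in $\R^n$, so that $\chi=\one_{\{U>0\}}$. Moreover, a function independent of $x_n$ belongs to $\G_n$ if and only if it belongs to $\G_{n-1}$ as a function of the other variables.
\end{lemma}

Lemmas \ref{Le:Lin} and \ref{Le:Dual} are proved in Appendix \ref{Ap:Prelim}.

\section{Proofs of Theorems \ref{Th:Main} and \ref{Th:Cone}}
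We fix a local maximiser, denoted by $\beta$, and write $u=u_\beta$.

\subsection{Optimality conditions}
The adjoint state $p$ is the solution of
$$-\Delta p=\varrho_1j'(u)\ \text{ in }\Om,\qquad\partial_\nu p+\beta p=\varrho_0j'(u)\ \text{ on }\dO.$$
By Lemma \ref{Le:Robin}, the functions $u$, $p$ and $\Psi:=p/u$ are positive on $\overline\Om$ and belong to $W^{1,q}(\Om)$ for all $q<\infty$. They are thus H\"older continuous with any exponent less than $1$.

\begin{proposition}\label{Pr:Opt}
There exists $\lambda>0$ such that $v:=(\lambda-up)/(2\lambda)$ satisfies
\begin{equation}\label{Eq:Sign}
\one_{\{v>0\}}\leq\beta\leq\one_{\{v\geq0\}}\quad\text{a.e. on }\dO.
\end{equation}
Furthermore, for each $\e>0$ there is $C_\e$ such that
\begin{equation}\label{Eq:Key}
2\int_\dO hu\phi-(1+\e)\int_\Om\frac{|\nabla\phi|^2}{\Psi}-\int_\dO\phi^2\leq-2\lambda\int_\dO hv+C_\e\|h\|_{L^1}^2
\end{equation}
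for all $\phi\in W^{1,2}(\Om)$ and all $h$ admissible for $\beta$ with $\int_\dO h=0$ and $\|h\|_{L^1}$ small enough.
\end{proposition}

\begin{proof}
Let $h$ be admissible with zero mean, and let $w:=u_{\beta+h}-u$. For every $\phi$,
\begin{equation}\label{Eq:w}
\mathfrak a_{\beta+h}(w,\phi)=-\int_\dO hu\phi,\qquad\mathfrak a_\beta(w,\phi)=-\int_\dO h(u+w)\phi.
\end{equation}
The states are uniformly bounded. Taylor's formula and the second identity with $\phi=p$ give
\begin{equation}\label{Eq:Taylor}
\mathcal J(\beta+h)-\mathcal J(\beta)=-\int_\dO hup-\int_\dO hpw+O\big(\|w\|^2_{L^2(\Om)}+\|w\|^2_{L^2(\dO)}\big).
\end{equation}
If $h$ is replaced by $th$ with $t\downarrow0$, then $\|w\|_{W^{1,2}}=O(t)$, whence $\int_\dO hup\geq0$. So $\beta$ minimises $\beta'\mapsto\int_\dO\beta'up$ on $\mathcal B(\dO)$, and the bathtub principle yields \eqref{Eq:Sign} with $\lambda\geq\min up>0$.

Since $h$ has zero mean, $-\int hup=2\lambda\int hv$. The first identity in \eqref{Eq:w} with $\phi=\Psi w$ gives
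$$-\int_\dO hpw=\mathfrak a_{\beta+h}(w,\Psi w)\geq\int_\Om\Psi|\nabla w|^2-\|w\nabla\Psi\|_{L^2(\Om)}\|\nabla w\|_{L^2(\Om)}.$$
The trace and the multiplication by $\nabla\Psi$ are compact from $W^{1,2}(\Om)$ to $L^2$. By Ehrling's lemma, for each $\delta>0$,
$$\|w\nabla\Psi\|^2_{L^2(\Om)}+\|w\|^2_{L^2(\Om)}+\|w\|^2_{L^2(\dO)}\leq\delta\|\nabla w\|^2_{L^2(\Om)}+C_\delta\|w\|^2_{L^1(\Om)}.$$
We also have $\|w\|_{L^1(\Om)}\leq C\|h\|_{L^1}$. To see this, test \eqref{Eq:w} with the solution of $-\Delta\phi=\operatorname{sgn}w$, $\partial_\nu\phi+(\beta+h)\phi=0$, which is uniformly bounded. When $\|h\|_{L^1}$ is small, the left-hand side of \eqref{Eq:Taylor} is non-positive, and these estimates give
$$\frac1{1+\e}\int_\Om\Psi|\nabla w|^2+\int_\dO w^2\leq-2\lambda\int_\dO hv+C_\e\|h\|^2_{L^1}.$$
Applying Young's inequality to $2\int_\dO hu\phi=-2\mathfrak a_{\beta+h}(w,\phi)$, we obtain \eqref{Eq:Key}.
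\end{proof}

Let $\mathcal A$ be the union of the connected components of $\dO$ on which $\beta$ is neither a.e. $0$ nor a.e. $1$. There is nothing to prove on the other components, and our object of study is
$$Z:=\mathcal A\cap\{v=0\}.$$
The next lemma lets us correct the mean of a perturbation far from where it acts.

\begin{lemma}\label{Le:Vol}
For each $y\in Z$ there are a compact set $S_y\subset\dO\setminus\{y\}$ and a constant $C$ with the following property. For every small enough $m\in\R$, there is a function $\tilde h$ of constant sign, admissible for $\beta$ and supported in $S_y$, with $\int_\dO\tilde h=m$ and $\operatorname{dist}(\cdot,Z)\leq C|m|$ a.e. on $\{\tilde h\neq0\}$.
\end{lemma}

\begin{proof}
Let $\mathcal A_y$ be the component of $\dO$ containing $y$. If $\beta$ is a.e. constant on $\mathcal A_y$, the constant lies in $(0,1)$. Then $\mathcal A_y\subset Z$ and the claim is clear.

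Otherwise, as $\mathcal A_y\setminus\{y\}$ is connected, it contains a closed coordinate ball $S_y$ on which $\beta$ is not a.e. constant. We work in these coordinates. Using two Lebesgue points, we find a ball $D$ and a vector $\xi$ with $D\cup(D+\xi)\subset S_y$ and $c:=\int_D(\beta(x+\xi)-\beta(x))\,dx>0$. Let $k\geq1$ be an integer. By telescoping, there is $0\leq i<k$ such that
$$g:=\big(\beta(\cdot+\xi/k)-\beta\big)^+\one_{D+i\xi/k}\quad\text{satisfies}\quad\int g\,dx\geq c/k.$$
Both $g$ and $-g(\cdot-\xi/k)$ are admissible, and their integrals on $\dO$ have modulus at least $c'/k$ for some $c'>0$. For a.e. $x$ with $g(x)>0$, \eqref{Eq:Sign} gives $v(x)\leq0\leq v(x+\xi/k)$, so the segment $[x,x+\xi/k]$ meets $Z$. We take $k=\lfloor c'/|m|\rfloor$ and multiply one of the two functions by a suitable factor in $[0,1]$.
\end{proof}

\paragraph{Rescalings.} The equations for $u$ and $p$ give, in the weak sense,
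\begin{equation}\label{Eq:v}
-\Delta v=F\ \text{ in }\Om,\qquad\partial_\nu v=\beta(1-2v)-b\ \text{ on }\dO,
\end{equation}
where $b:=\varrho_0uj'(u)/(2\lambda)$, and $F:=(2\nabla u\cdot\nabla p-fp-\varrho_1uj'(u))/(2\lambda)$ belongs to every $L^q(\Om)$, $q<\infty$.

For $y\in\dO$, choose orthonormal coordinates in which $\Om-y$ is, near $0$, the epigraph of a $\mathscr C^2$ function $\varphi_y$ with $\varphi_y(0)=0$ and $\nabla\varphi_y(0)=0$. Put $T_y(x,z):=y+(x,z+\varphi_y(x))$. We fix $r_0\in(0,1]$, independent of $y$, such that $T_y$ is defined and $\frac54$-bi-Lipschitz on $B_{r_0}^+$, and $\Om\cap B_r(y)\subset T_y(B_{2r}^+)\subset\Om$ for $2r\leq r_0$. For $y\in Z$ and $r\leq r_0$ we set
$$v_{y,r}(X):=\frac{v(T_y(rX))}r-b(y)z,\qquad\beta_{y,r}(x):=\beta(T_y(rx,0)).$$
Observe that $v_{y,r}(0)=0$ and $v_{y,\theta r}=\theta^{-1}v_{y,r}(\theta\,\cdot)$. The following lemma is proved in Appendix \ref{Ap:Approx}.

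\begin{lemma}\label{Le:Approx}
There is $C_0$ such that, for all $y\in Z$ and $r\leq r_0$, some function $W$ with flux $\beta_{y,r}$ in $B_1^+$ satisfies $\|v_{y,r}-W\|\leq C_0\sqrt r$.
\end{lemma}

\subsection{Regular and singular points}
For $y\in Z$, let $N(y,r):=r^{-1}\sup_{\Om\cap B_r(y)}|v|$.

\begin{proposition}\label{Pr:Flat}
There exist $\gamma=\gamma(d)\in(0,1)$, $M>0$ and $r_1>0$ such that, if $y\in Z$, $r\leq r_1$ and $N(y,r)>M$, then:
\begin{itemize}
\item[(a)] $Z\cap B_{r/2}(y)$ is a $\mathscr C^{1,\gamma}$ hypersurface of $\dO$ across which $v$ changes sign, and it is contained in the image by $T_y$ of a $1$-Lipschitz graph in $\R^n$ (it is the point $y$ if $d=2$);
\item[(b)] $N(y,\rho)=\frac1\pi\log\frac1\rho+O(1)$ as $\rho\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
We fix $\theta:=1/(4C_1)$ and $\ell:=\frac1\pi\log\frac1\theta$.

\medskip\noindent\emph{Step 1: rescalings are at bounded distance from linear functions.} Let $\mathcal E(r):=\min_{a\in\R^n}\|v_{y,r}-a\cdot x\|$. Lemma \ref{Le:Approx} and Lemma \ref{Le:Lin} with $\e=1$ give $\mathcal E(\theta r)\leq\frac14\mathcal E(r)+C$. Since $\mathcal E$ is uniformly bounded on $[\theta r_0,r_0]$, there is $L$ such that $\mathcal E(r)\leq L$ for all $y\in Z$ and $r\leq r_0$.

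\medskip\noindent\emph{Step 2: improvement of flatness.} For $a\in\R^n\setminus\{0\}$ and $e=a/|a|$, define
$$P(t,z):=-\tfrac1\pi\operatorname{Re}\big[(t+iz)\log(t+iz)\big]-z,\qquad P_a(X):=a\cdot x+P(x\cdot e,z).$$
The function $P$ has modulus of continuity $C\omega$ on the unit half-disc. The function $P_a$ has flux $\one_{\{x\cdot e>0\}}$, and
\begin{equation}\label{Eq:Pa}
P_a(x,0)=\Big(|a|+\frac1\pi\log\frac1{|x\cdot e|}\Big)x\cdot e,\qquad\theta^{-1}P_a(\theta\,\cdot)=P_{a+\ell e}.
\end{equation}
Let $\gamma\leq\frac14$ be small and $A$ be large, to be chosen in this order. Set
$$\delta_0:=1+L+\sup_{t^2+z^2\leq1,\ z\geq0}|P|+\frac{8C_0C_1}\theta,\qquad\delta_k:=\theta^{\gamma k}\delta_0,\qquad\e_k:=\frac{\delta_k}{A+k\ell}.$$
Since $\log(1/\delta_k)\leq\pi\gamma k\ell$, for $A$ large we have, for all $k$, $6C_1\e_k\leq1$ and
\begin{equation}\label{Eq:omega}
\frac{\omega(\e_k)}{\delta_k}\leq\frac{1+\log(A+k\ell)+\pi\gamma k\ell}{A+k\ell}\leq4\gamma.
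\end{equation}
Let $y\in Z$ and $r\leq r_0$ be such that
\begin{equation}\label{Eq:Large}
\|v_{y,r}\|\geq M':=L+A+3C_1\sum_{k\geq0}\delta_k.
\end{equation}
We construct vectors $a_k$, with directions $e_k=a_k/|a_k|$, such that
\begin{equation}\label{Eq:Ind}
\|v_{y,\theta^kr}-P_{a_k}\|\leq\delta_k,\qquad|a_{k+1}-a_k-\ell e_k|\leq3C_1\delta_k.
\end{equation}
Step 1 provides $a_0$, with $|a_0|\geq M'-L$. Assume that $a_0,\dots,a_k$ have been found. Then $|a_k|\geq A+k\ell$. By \eqref{Eq:Pa},
\begin{equation}\label{Eq:Strip}
v_{y,\theta^kr}(x,0)\text{ has the strict sign of }x\cdot e_k\text{ if }x\in B_1'\text{ and }|x\cdot e_k|>\e_k.
\end{equation}
By \eqref{Eq:Sign}, $\beta_{y,\theta^kr}=\one_{\{x\cdot e_k>0\}}$ a.e. on that set. We may thus apply Lemma \ref{Le:Lin} to $v_{y,\theta^kr}-P_{a_k}$, with $\e=\e_k$ and $\sigma=C_0\theta^{k/2}\leq\theta\delta_k/(8C_1)$. It gives a vector $c$ with $|c|\leq3C_1\delta_k$ and
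$$\|v_{y,\theta^{k+1}r}-P_{a_k+\ell e_k}-c\cdot x\|\leq\tfrac38\delta_k+C_1\theta^{-1}\omega(\e_k).$$
Put $a_{k+1}:=a_k+\ell e_k+c$. Then $|e_{k+1}-e_k|\leq2|c|/|a_k|\leq6C_1\e_k$, so that $\|P_{a_k+\ell e_k}+c\cdot x-P_{a_{k+1}}\|\leq C(d)\omega(\e_k)$. In view of \eqref{Eq:omega},
$$\|v_{y,\theta^{k+1}r}-P_{a_{k+1}}\|\leq\big(\tfrac38+C_2\gamma\big)\delta_k,\qquad C_2=C_2(d).$$
We choose $\gamma=\gamma(d)$ such that $C_2\gamma\leq\frac18$ and $\theta^\gamma\geq\frac12$. This closes the induction.

The vectors $e_k$ converge to a limit $e(y)$, which we view as a unit tangent vector to $\dO$ at $y$, and $|e_k-e(y)|\leq C\delta_k/A$. From \eqref{Eq:Strip} we deduce that, for $\zeta\in\dO\cap B_{r/2}(y)$,
\begin{equation}\label{Eq:Cusp}
v(\zeta)\text{ has the strict sign of }(\zeta-y)\cdot e(y)\text{ if }|(\zeta-y)\cdot e(y)|>\kappa r^{-\gamma}|\zeta-y|^{1+\gamma}.
\end{equation}
Here $\kappa=C\delta_0/A$ is as small as we wish. Finally, \eqref{Eq:Ind} gives $|a_k|=k\ell+O(1)$. It also gives $v(T_yX)=a_k\cdot x+O(\rho)$ on $B_{2\rho}^+$ when $\theta^{k+1}r<2\rho\leq\theta^kr$. Hence \eqref{Eq:Large} implies (b).

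\medskip\noindent\emph{Step 3: the graph.} Take $M:=8(M'+\|b\|_\infty)$ and $r_1\leq r_0/8$, and assume $N(y,r)>M$. Every $y'\in Z\cap B_r(y)$ then satisfies \eqref{Eq:Large} at scale $8r$. So (b) holds, and \eqref{Eq:Cusp} holds at $y'$ on $B_{4r}(y')$.

Let $y',y''$ be two such points and $s=|y'-y''|$. Since $v(y')=0$, we have $|(y'-y'')\cdot e(y'')|\leq\kappa r^{-\gamma}s^{1+\gamma}$. Hence, for $\zeta\in\dO\cap B_s(y')$, the numbers $(\zeta-y')\cdot e(y')$ and $(\zeta-y')\cdot e(y'')$ have the same sign whenever both exceed $5\kappa r^{-\gamma}s^{1+\gamma}$ in modulus. Take $\zeta=T_{y'}(x,0)$, where $x$ has length $s/2$ and the direction of the tangential part of $e(y')-e(y'')$. This yields
$$|e(y')-e(y'')|\leq C\big(\kappa(s/r)^\gamma+s\big).$$
In the chart $T_y$, consider the cylinder of $\R^n$ centred at $0$, with axis $e(y)$, radius $r/2$ and height $r$. If $\kappa$ and $r_1$ are small, $v$ has opposite signs on its two bases, and any two zeros $x',x''$ in it satisfy $|(x'-x'')\cdot e(y)|\leq\frac12|x'-x''|$. The zero set is therefore a $1$-Lipschitz graph that separates $\{v>0\}$ from $\{v<0\}$. By \eqref{Eq:Cusp} it has at each point $y'$ a tangent plane, with normal $e(y')$ in $\dO$. This normal is $\gamma$-H\"older continuous, which proves (a).
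\end{proof}

We call $y\in Z$ \emph{singular} if $N(y,r)$ remains bounded as $r\to0$, and denote the set of such points by $\Sigma$. By Proposition \ref{Pr:Flat},
\begin{equation}\label{Eq:Sigma}
\Sigma=\{y\in Z:\ |v|\leq M|\cdot-\,y|\text{ in }\Om\cap B_{r_1}(y)\}.
\end{equation}
So $\Sigma$ is compact, and (a) and (b) hold, for some $r$, at each point of $Z\setminus\Sigma$.

The proof of Proposition \ref{Pr:Flat} uses only the continuity of $v$, \eqref{Eq:Sign} and Lemma \ref{Le:Approx}. By Lemma \ref{Le:Dual}, it applies to any $U\in\G_n$, with $\Om=H$, $b=0$, $T_y$ a translation and $Z(U):=\{U(\cdot,0)=0\}$. The constants $M$ and $r_1$ are then uniform for $y$ in a bounded set. We write $\Sigma(U)$ for the corresponding singular set.

\subsection{Proof of Theorem \ref{Th:Cone}}
The homogeneity of blow-ups in the next lemma is due to Allen and Smit Vega Garcia \cite[Section 2]{AS}. We include the short argument.

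\begin{lemma}\label{Le:Blow}
Let $U\in\G_n$, $y\in\Sigma(U)$ and $r_k\to0$. A subsequence of $U_k:=U(y+r_k\,\cdot)/r_k$ converges locally uniformly to a cone $U_\infty\in\G_n$. Any limit of points $x_k\in\Sigma(U_k)$ lies in $\Sigma(U_\infty)$. If $U$ is a cone and $y\neq0$, then $U_\infty$ is invariant in the direction of $y$.
\end{lemma}

\begin{proof}
By \eqref{Eq:Sigma} the $U_k$ are locally bounded. Along a subsequence they converge locally uniformly and weakly in $W^{1,2}_{\rm loc}$, and their fluxes converge weakly-$*$. Lemma \ref{Le:Dual} and \eqref{Eq:hk} show that $U_\infty\in\G_n$. The bound in \eqref{Eq:Sigma} passes to the limit, which proves the claim on singular points.

To prove homogeneity, translate $y$ to $0$ and let $E_r$ be the energy of $U$ in $B_r^+$. Comparing $U$ with the homogeneous extension of its trace on $H\cap\partial B_r$ gives, for a.e. $r$,
$$\frac{dE_r}{dr}-\frac{n+1}rE_r\geq\int_{H\cap\partial B_r}\Big((\partial_rU)^2-\frac{U^2}{r^2}\Big).$$
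Equivalently,
$$\frac d{dr}\Big(\frac{E_r}{r^{n+1}}-\frac1{r^{n+2}}\int_{H\cap\partial B_r}U^2\Big)\geq\frac1{r^{n+3}}\int_{H\cap\partial B_r}(X\cdot\nabla U-U)^2.$$
The quantity being differentiated is bounded below near $r=0$, because $|U|\leq M|X|$. So $|X|^{-n-3}(X\cdot\nabla U-U)^2$ is integrable near $0$. By scaling and weak lower semicontinuity, $X\cdot\nabla U_\infty=U_\infty$.

If $U$ is a cone and $y\neq0$, then $U_k(X+ty)=(1+tr_k)U_k(X/(1+tr_k))$, and the last claim follows.
\end{proof}

The core of the proof is the following statement.

\begin{proposition}\label{Pr:Cone}
There is no cone in $\G_3$ whose flux $\chi$ belongs to $BV_{\rm loc}(\R^3)$.
\end{proposition}

\begin{proof}
Let $U$ be such a cone. We show that the measure $\mu:=\partial_1\chi$ vanishes. Here $K(X)=1/(2\pi^2|X|^2)$. For functions or measures on $\R^3$ we write $\langle h,h'\rangle:=\iint K(x-x')h(x)h'(x')$.

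Let $h$ be admissible for $\chi$. The function $\phi=K*h$ decays like $|X|^{-2}$ and satisfies $\int_H|\nabla\phi|^2=\int h\phi=\langle h,h\rangle$. After truncation it can be used in \eqref{Eq:Dual}, which gives
\begin{equation}\label{Eq:Q}
\Q(h):=-2\int_{\R^3}hU-\langle h,h\rangle\geq0.
\end{equation}
Let $0\leq\eta\in\mathscr C_c^\infty(\R^3\setminus\{0\})$ be radial, and let $\Phi_s$ be the flow of the field $(\eta,0,0)$. The functions $h_s:=\chi\circ\Phi_s-\chi$ are admissible. They satisfy $\|h_s\|_{L^1}=O(|s|)$, and $h_s/s\rightharpoonup\eta\mu$ as measures. We put $q(s):=\Q(h_s)$.

\medskip\noindent\emph{Step 1: a lower bound.} Let $I(h):=\langle h^+,h^-\rangle$. Expanding the quadratic terms, we find
$$\Q(h)+\Q(h')=\Q(\max(h,h'))+\Q(\min(h,h'))+2I(h-h').$$
We apply this to the pairs $(h_s,0)$ and $(h_{-s},0)$, and then to the pairs $(h_s^+,h_{-s}^+)$ and $(-h_s^-,-h_{-s}^-)$. Maxima and minima of admissible functions are admissible, so \eqref{Eq:Q} gives
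$$q(s)+q(-s)\geq2\big[I(h_s)+I(-h_{-s})+I(h_s^+-h_{-s}^+)+I(h_{-s}^--h_s^-)\big].$$
We have $h_{-s}^\pm=h_s^\mp\circ\Phi_{-s}$, so the integral of $h_{-s}^\pm-h_s^\mp$ against a smooth function is $O(s^2)$. Hence each of the four arguments of $I$, divided by $s$, is bounded in $L^1$ and converges weakly to $\eta\mu$ as $s\downarrow0$. Weak limits of their positive and negative parts dominate $\eta\mu^+$ and $\eta\mu^-$ respectively. As $K$ is positive and lower semicontinuous,
\begin{equation}\label{Eq:Low}
\liminf_{s\downarrow0}\frac{q(s)+q(-s)}{s^2}\geq8\langle\eta\mu^+,\eta\mu^-\rangle.
\end{equation}

\medskip\noindent\emph{Step 2: computation of $q''(0)$.} Let $B_R'$ contain the support of $\eta$. Set $\chi_R:=\chi\one_{B_R'}$, $\mu_R:=\one_{B_R'}\mu$ and
$$g:=U-K*\chi_R,\qquad G_R:=\partial_1U-K*\mu_R.$$
By \eqref{Eq:Split}, $g$ is smooth in $B_R^+\cup B_R'$. So is $G_R$, because $\partial_1\chi_R-\mu_R$ is supported in $\partial B_R'$. By homogeneity, $G_R(X)=G_1(X/R)$.

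For $\e\geq0$ let $K_\e(x):=K(x,\e)$, let $\langle\cdot,\cdot\rangle_\e$ be the associated pairing, and let $U_\e:=K_\e*\chi_R+g(\cdot,0)$. Define
$$q_\e(s):=-2\int h_sU_\e-\langle h_s,h_s\rangle_\e=-2\int h_sg-\langle\chi_R\circ\Phi_s,\chi_R\circ\Phi_s\rangle_\e+\langle\chi_R,\chi_R\rangle_\e,$$
so that $q_0=q$. We change variables by $\Phi_{-s}$ in the last expression. The parameter $s$ then appears only in smooth factors and in $K_\e(\Phi_{-s}x-\Phi_{-s}x')$. For $|s|\leq1$, this kernel and its first two derivatives in $s$ are bounded by $C|x-x'|^{-2}$, uniformly in $\e$. By dominated convergence, $q$ is $\mathscr C^2$ and $q_\e''(0)\to q''(0)$ as $\e\to0$.

For $\e>0$ the kernel is smooth. In the sense of distributions, $h_s=s\eta\mu+\frac{s^2}2\eta\,\partial_1(\eta\mu)+o(s^2)$. Therefore
$$\tfrac12q_\e''(0)=\int\big(\eta^2\partial_1U_\e+U_\e\,\eta\,\partial_1\eta\big)\,d\mu-\langle\eta\mu,\eta\mu\rangle_\e.$$
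Uniformly on the support of $\eta$, we have $U_\e\to U$ and $\partial_1U_\e-K_\e*\mu_R\to G_R$. Moreover $U=0$ on the support of $\mu$. Symmetrising the double integral and letting $\e\to0$, we deduce from \eqref{Eq:Low} that
\begin{equation}\label{Eq:Stab}
4\langle\eta\mu^+,\eta\mu^-\rangle\leq\tfrac12q''(0)=\frac12\iint K(x-x')\big(\eta(x)-\eta(x')\big)^2d\mu_R\,d\mu_R+\int\eta^2G_R\,d\mu.
\end{equation}
The passage to the limit is justified because $K(x-x')(\eta(x)-\eta(x'))^2$ is bounded.

\medskip\noindent\emph{Step 3: a cancellation.} Write $x=\mathrm e^t\xi$ with $t\in\R$ and $\xi\in\mathbb S^2$. By homogeneity, $d\mu=\mathrm e^{2t}\,dt\,dm(\xi)$ for a finite signed measure $m$ on $\mathbb S^2$. We claim that $m(\mathbb S^2)=0$.

Let $\zeta=\zeta(|X|)\geq0$ be a cut-off function equal to $1$ near $0$. We test the equation of $U$ with $x_1\zeta$, integrate by parts in $x_1$, and use $X\cdot\nabla U=U$:
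$$\int_{\R^3}\chi x_1\zeta=\int_H\Big(\zeta\,\partial_1U+\frac{x_1\zeta'}{|X|}U\Big)=0.$$
Thus $\int_{\mathbb S^2}\chi\,\xi_1=0$. It follows that $\int\zeta\,d\mu=-\int\chi\,\zeta'\,x_1/|x|=0$, which is the claim.

We write $\bar m:=m^+(\mathbb S^2)=m^-(\mathbb S^2)$. As $R\to\infty$, the last term in \eqref{Eq:Stab} tends to $G_1(0)\int\eta^2d\mu=0$.

\medskip\noindent\emph{Step 4: choice of $\eta$.} Take $\eta=\mathrm e^{-t}\psi(t)$, where $0\leq\psi\in\mathscr C_c^\infty(\R)$ and $\int\psi^2=1$. With $\tau=t'-t$ and $c=\xi\cdot\xi'$, we have $|x-x'|^2=2\mathrm e^{t+t'}(\cosh\tau-c)$. Hence
$$4\pi^2K(x-x')\big(\eta(x)-\eta(x')\big)^2d\mu\,d\mu=\frac{\big(\mathrm e^{\tau/2}\psi(t)-\mathrm e^{-\tau/2}\psi(t')\big)^2}{\cosh\tau-c}\,dt\,dt'\,dm\,dm.$$
In \eqref{Eq:Stab} this is integrated over $t,t'<\log R$. By Step 3 we may replace $1/(\cosh\tau-c)$ with
$$\frac1{\cosh\tau-c}-\frac1{\cosh\tau+1}=\frac{1+c}{(\cosh\tau-c)(\cosh\tau+1)}.$$
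The integral then converges absolutely over all $t,t'$, and we let $R\to\infty$. On the left-hand side of \eqref{Eq:Stab} we use $c\geq-1$. With $\alpha(\tau):=\int\psi(t)\psi(t+\tau)\,dt$, we obtain
$$4\bar m^2\int_\R\frac{\alpha(\tau)\,d\tau}{\cosh\tau+1}\leq\iint\!\!\int_\R\frac{\cosh\tau-\alpha(\tau)}{\cosh\tau-c}\,\frac{1+c}{\cosh\tau+1}\,d\tau\,dm\,dm.$$
Now $0\leq1-\alpha(\tau)\leq\frac12\tau^2\|\psi'\|_{L^2}^2\leq(\cosh\tau-1)\|\psi'\|^2_{L^2}$. We dilate $\psi$ so that $\|\psi'\|_{L^2}\to0$. Since $\int_\R d\tau/(\cosh\tau+1)=2$, dominated convergence gives
$$8\bar m^2\leq\iint D(\xi\cdot\xi')\,dm\,dm,\qquad D(c):=\int_\R\frac{\cosh\tau-1}{\cosh\tau-c}\,\frac{1+c}{\cosh\tau+1}\,d\tau.$$
Clearly $0\leq D(c)\leq2(1+c)$. Dropping the cross terms between $m^+$ and $m^-$, which are non-positive, we arrive at
$$8\bar m^2\leq4\bar m^2+2\Big|\int\xi\,dm^+\Big|^2+2\Big|\int\xi\,dm^-\Big|^2.$$
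This forces $|\int\xi\,dm^\pm|=\bar m$, so each of $m^\pm$ is concentrated at one point. Then $\mu$ is carried by two half-lines. The derivative of a $BV$ function on $\R^3$ does not charge $\Hd^2$-negligible sets, so $\mu=0$.

The same argument applies to $\partial_2\chi$ and $\partial_3\chi$, so $\chi$ is constant. The even extension of $U+\chi z$ is then harmonic and homogeneous of degree one, whence $U(x,0)=a\cdot x$. If $a\neq0$, then $\chi=\one_{\{a\cdot x>0\}}$ is not constant. If $a=0$, then $Z(U)=\R^3$, which contradicts Lemma \ref{Le:Dual}.
\end{proof}

We now prove Theorem \ref{Th:Cone} by induction on $n\leq3$. Let $U\in\G_n$ be a cone. By Lemma \ref{Le:Dual} it may be viewed as a cone of $\G_3$, so it suffices to show that its flux $\chi$ is in $BV_{\rm loc}(\R^n)$. If $n=1$, this holds because $\chi$ is constant on each half-line. If $n\in\{2,3\}$, a singular point $y\neq0$ would produce a cone in $\G_{n-1}$, by Lemmas \ref{Le:Blow} and \ref{Le:Dual}. So there is none, and Proposition \ref{Pr:Flat} shows that $\chi\in BV_{\rm loc}(\R^n\setminus\{0\})$. Its variation on $B'_{2r}\setminus B'_r$ is $Cr^{n-1}$, which is summable over dyadic $r\leq1$. As $\chi$ is bounded and $n\geq2$, the origin is removable, and $\chi\in BV_{\rm loc}(\R^n)$. \qed

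\subsection{Proof of Theorem \ref{Th:Main}}
It is enough to prove (ii) and (iii) with $\Sigma$ and $Z$ in place of $\Sigma^*$ and $\partial\Gamma^*$. Indeed, let $\Gamma^*$ be the union of $\mathcal A\cap\{v>0\}$ and of the components of $\dO$ on which $\beta=1$ a.e. Since $Z$ is then negligible, \eqref{Eq:Sign} gives $\beta=\one_{\Gamma^*}$. We have $Z\setminus\Sigma\subset\partial\Gamma^*\subset Z$, and (i) follows from Proposition \ref{Pr:Flat} with $\Sigma^*:=\Sigma\cap\partial\Gamma^*$.

\subsubsection{The case $d=2$}
The points of $Z\setminus\Sigma$ are isolated in the compact set $Z$. So we only have to show that $\Sigma=\emptyset$. Suppose that $y_0\in\Sigma$.

For small $m>0$, consider the arc of length $2m$ centred at $y_0$. One of $\beta$ and $1-\beta$ has integral at least $m$ on it. So there is an admissible $h_0$ supported in this arc, of constant sign $\varsigma\in\{\pm1\}$, with $\int h_0=\varsigma m$. By \eqref{Eq:Sigma}, $\int|h_0v|=O(m^2)$.

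Fix a small $\rho>0$ and set, for $y\in Z$,
$$\Lambda:=\frac\lambda\pi m^2\log\frac1m,\qquad\phi_y:=\frac{m\,p(y)}\pi\Big(\log\frac\rho{\max(|\cdot-\,y|,m)}\Big)^+.$$
Let $h$ be supported in $\overline{B_m(y)}$, with $\|h\|_{L^1}=m$. Since $u(y)p(y)=\lambda$, we have, as $m\to0$,
$$\int_\dO|h|u\phi_y\sim\Lambda,\qquad\int_\Om\frac{|\nabla\phi_y|^2}\Psi\sim\Lambda,\qquad\int_\dO\phi_y^2=O(m^2).$$
We use \eqref{Eq:Key} with $\e=\frac14$, and distinguish two cases.

\emph{If $Z=\Sigma$}, then $|v|\leq M\operatorname{dist}(\cdot,Z)$ near $Z$. Lemma \ref{Le:Vol} gives $\tilde h$, supported away from $B_\rho(y_0)$, with $\int\tilde h=-\varsigma m$ and $\int|\tilde hv|=O(m^2)$. Taking $h=h_0+\tilde h$ and $\phi=\varsigma\phi_{y_0}$ yields $(\frac34+o(1))\Lambda\leq O(m^2)$, which is false for small $m$.

\emph{If there is $y_1\in Z\setminus\Sigma$}, then near $y_1$ we have $\beta=1$ on one side and $\beta=0$ on the other. So, for one of the two arcs $J$ of length $m$ ending at $y_1$, the function $\tilde h=-\varsigma\one_J$ is admissible. By Proposition \ref{Pr:Flat}(b),
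$$2\lambda\int_\dO|\tilde hv|\leq\frac{2\lambda}\pi\int_0^mt\log\frac1t\,dt+O(m^2)=(1+o(1))\Lambda.$$
Take $h=h_0+\tilde h$ and $\phi=\varsigma(\phi_{y_0}-\phi_{y_1})$, with $2\rho<|y_0-y_1|$. This yields $\frac32\Lambda\leq(1+o(1))\Lambda$, again a contradiction.

\subsubsection{The case $d\geq3$}
\begin{proposition}\label{Pr:Comp}
Let $y_k\in Z$ and $r_k\to0$ be such that $N(y_k,\rho)\leq M$ for all $\rho\in[2r_k,r_1]$. Then a subsequence of $v_{y_k,r_k}$ converges locally uniformly to some $U\in\G_n$. If $T_{y_k}(r_kx_k,0)\in\Sigma$ and $x_k\to x$, then $x\in\Sigma(U)$.
\end{proposition}

\begin{proof}
The functions $v_{y_k,r_k}$ are locally bounded. By Lemma \ref{Le:Approx} at scale $Rr_k$, they differ by $o(1)$ on each $B_R^+$ from functions with flux $\chi_k:=\beta_{y_k,r_k}$. Along a subsequence, $y_k\to y\in Z$, $\chi_k\rightharpoonup\chi$ and $v_{y_k,r_k}\to U$. The limit $U$ has flux $\chi$, and $\one_{\{U>0\}}\leq\chi\leq\one_{\{U\geq0\}}$.

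Let us check \eqref{Eq:Dual} for given $h$ and $\phi$. With $h_k$ as in \eqref{Eq:hk}, define functions on $\dO$ and $\Om$, extended by zero, by
$$\hat h_k(T_{y_k}(r_kx,0)):=h_k(x),\qquad\hat\phi_k(T_{y_k}(r_kX)):=p(y)\,r_k\,\phi(X).$$
We have $\|\hat h_k\|_{L^1}=O(r_k^n)$. Lemma \ref{Le:Vol} gives $\tilde h_k$ with $\int\tilde h_k=-\int\hat h_k$. It is supported in $S_y$, hence away from the supports of $\hat h_k$ and $\hat\phi_k$ for $k$ large. Since $v\in\mathscr C^{0,3/4}$ and $n\geq2$, the three quantities
$$\int_\dO|\tilde h_kv|=O(r_k^{7n/4}),\qquad\|\hat h_k+\tilde h_k\|^2_{L^1}=O(r_k^{2n}),\qquad\int_\dO\hat\phi_k^2=O(r_k^{n+2})$$
are $o(r_k^{n+1})$. We apply \eqref{Eq:Key} to $\hat h_k+\tilde h_k$ and $\hat\phi_k$, and divide by $\lambda r_k^{n+1}$. As $u(y)p(y)=p(y)^2/\Psi(y)=\lambda$, the limit reads
$$2\int_{\R^n}h\phi-(1+\e)\int_H|\nabla\phi|^2\leq-2\int_{\R^n}hU.$$
Letting $\e\to0$ gives $U\in\G_n$. The last claim follows from \eqref{Eq:Sigma}.
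\end{proof}

\paragraph{Proof of (ii).} Let $n\leq3$. Lemma \ref{Le:Blow} and Theorem \ref{Th:Cone} show that $\Sigma(U)=\emptyset$ for all $U\in\G_n$. A point of $\Sigma$ would give, by Proposition \ref{Pr:Comp}, some $U\in\G_n$ with $0\in\Sigma(U)$. Hence $\Sigma=\emptyset$.

For $n\geq4$ we use Federer's argument, which relies on two facts \cite[Chapter 11]{Giusti}. First, $\Hd^s$-almost every point $y$ of a set $S$ satisfies $\limsup_{r\to0}r^{-s}\Hd^s_\infty(S\cap B_r(y))>0$. Second, if every neighbourhood of a compact set $S$ contains $S_k$ for large $k$, then $\Hd^s_\infty(S)\geq\limsup\Hd^s_\infty(S_k)$. Limits of singular points are singular, both in Lemma \ref{Le:Blow} and in Proposition \ref{Pr:Comp}. So if a singular set has positive $\Hd^s$ measure, then at $\Hd^s$-almost all of its points some blow-up has a singular set of positive $\Hd^s$ measure.

We show by induction that $\Hd^s(\Sigma(U))=0$ for all $U\in\G_n$ and $s>n-4$. Otherwise we blow up once to get a cone, and once more at a point other than the origin. By Lemmas \ref{Le:Blow} and \ref{Le:Dual}, this gives $U'\in\G_{n-1}$ with $\Hd^s(\Sigma(U')\times\R)>0$. But $\Sigma(U')$ is empty if $n=4$, and has dimension at most $n-5$ if $n\geq5$. This is a contradiction. Proposition \ref{Pr:Comp} now gives $\Hd^s(\Sigma)=0$ for all $s>n-4=d-5$.

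\paragraph{Proof of (iii).} We claim that there are $r_2>0$ and $C$ with the following property. For all $y\in Z$ and $r\leq r_2$, there is a finite, possibly empty, family of balls $B_{\rho_i}(\zeta_i)$ centred on $Z$ such that
\begin{equation}\label{Eq:Cover}
\sum_i\rho_i^{n-1}\leq\tfrac12r^{n-1},\qquad\Hd^{n-1}\Big(Z\cap B_r(y)\setminus\bigcup_iB_{\rho_i}(\zeta_i)\Big)\leq Cr^{n-1}.
\end{equation}
Suppose that this fails with $C=k$ at $(y_k,r_k)$, where $r_k\to0$. If $N(y_k,\rho)>M$ for some $\rho\in[2r_k,r_1]$, then Proposition \ref{Pr:Flat}(a) gives \eqref{Eq:Cover} with the empty family and $C=C(d)$. So Proposition \ref{Pr:Comp} applies for large $k$. Let $U$ be the limit, and let $\Theta_k(x):=T_{y_k}(r_kx,0)$.

We know that $\Hd^{n-1}(\Sigma(U))=0$. We cover $\Sigma(U)\cap\overline{B_1'}$ with finitely many open balls $B'_{s_i}(x_i)$ such that $\sum(4s_i)^{n-1}\leq\frac12$. The rest of $Z(U)\cap\overline{B_1'}$ is compact and contains no singular point. We cover it with finitely many open balls $B'_{t_l}(x'_l)$ such that
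$$\sup_{H\cap B_{t_l}(x_l')}|U|>(8M+\|b\|_\infty)\,t_l.$$
By uniform convergence, for large $k$ the images by $\Theta_k$ of the two families cover $Z\cap B_{r_k}(y_k)$. We discard the images that do not meet $Z$. Each remaining image from the first family lies in a ball of radius $4s_ir_k$ centred on $Z$. Each remaining image from the second lies in a ball $B_{4t_lr_k}(y')$ with $y'\in Z$ and $N(y',8t_lr_k)>M$. By Proposition \ref{Pr:Flat}(a), the part of $Z$ in that ball has measure at most $C(d)(t_lr_k)^{n-1}$. So \eqref{Eq:Cover} holds with a constant independent of $k$. This contradiction proves the claim.

We now apply \eqref{Eq:Cover} to each ball it produces, and iterate. The balls of generation $k$ satisfy $\sum\rho^{n-1}\leq2^{-k}r^{n-1}$, so the points covered at every generation form an $\Hd^{n-1}$-negligible set. The other points of $Z\cap B_r(y)$ form a set of measure at most $C\sum_{k\geq0}2^{-k}r^{n-1}=2Cr^{n-1}$. This proves (iii) for small balls centred on $Z$. The general case follows since $Z$ is compact. \qed

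\appendix
\begin{center}\fbox{\textsf{\Large Appendix}}\end{center}

\section{Proofs of the lemmas of section \ref{Se:Prelim}}\label{Ap:Prelim}
\begin{proof}[Proof of Lemma \ref{Le:Lin}]
Integrating first in the directions orthogonal to $e$, we find for $X\in B_1^+$
$$|K*(q\one_{B_1'})(X)|\leq C\int_{-\e}^\e\big(1+\big|\log|t-x\cdot e|\big|\big)\,dt\leq C\omega(\e).$$
The even harmonic function $g$ given by \eqref{Eq:Split} thus satisfies $\|w-g\|\leq\sigma+C\omega(\e)$, and the same bound holds for $|g(0)|$. Let $c:=\nabla_xg(0)$, and note that $\partial_zg(0)=0$. Interior estimates give $|c|\leq C\|g\|$ and $|g-g(0)-c\cdot x|\leq C\theta^2\|g\|$ in $B_\theta$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Le:Dual}]
Let $U\in\G_n$. Comparing it with $U+t\phi$ as $t\downarrow0$ gives
$$\int_H\nabla U\cdot\nabla\phi\geq\int_{\R^n\cap\{U>0\}}\phi+\int_{\R^n\cap\{U=0\}}\phi^+.$$
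Using both $\phi$ and $-\phi$, we see that the zero set is negligible and that $U$ has flux $\one_{\{U>0\}}$.

Next, let $U$ be any function with a flux $\chi$ such that $\one_{\{U>0\}}\leq\chi\leq\one_{\{U\geq0\}}$. Then $U^+=\chi U$ on $\R^n$, and
\begin{align*}
E(U+\phi)-E(U)&=\int_H|\nabla\phi|^2-2\int_{\R^n}\big[(U+\phi)^+-\chi(U+\phi)\big]\\
&=\min_{h\text{ admissible}}\Big(\int_H|\nabla\phi|^2-2\int_{\R^n}h(U+\phi)\Big).
\end{align*}
By density of $\mathscr C^1_c(\overline H)$, minimality is therefore equivalent to \eqref{Eq:Dual}.

Finally, let $U$ be independent of $x_n$. By Fubini's theorem, \eqref{Eq:Dual} in dimension $n-1$ implies \eqref{Eq:Dual} in dimension $n$. For the converse, multiply $h$ and $\phi$ by a cut-off function of $x_n$ that equals $1$ on $[-R,R]$, vanishes outside $[-R-1,R+1]$ and has bounded derivative. Then divide by $2R$ and let $R\to\infty$.
\end{proof}

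\section{Proof of Lemma \ref{Le:Approx}}\label{Ap:Approx}
The map $T_y$ has Jacobian $1$, and $|DT_y-\mathrm{Id}|\leq Cr$ on $B_r^+$. On $T_y(B_r')$ we have $|v|+|b-b(y)|\leq C\sqrt r$. We change variables in the weak form of \eqref{Eq:v}, and note that $-b(y)z$ has flux $b(y)$. For $\phi$ vanishing on $H\cap\partial B_1$, this gives
$$\int_{B_1^+}\nabla v_{y,r}\cdot\nabla\phi-\int_{B_1'}\beta_{y,r}\phi=\int_{B_1^+}(F_1\cdot\nabla\phi+F_2\phi)+\int_{B_1'}F_3\phi,$$
where $|F_1(X)|\leq Cr|\nabla v(T_y(rX))|$, $F_2(X)=rF(T_y(rX))$ and $|F_3|\leq C\sqrt r$. The last integral equals $-\int_{B_1^+}F_3(x)\partial_z\phi$, so it can be absorbed into $F_1$. Since $\nabla v$ and $F$ belong to $L^{2d}(\Om)$, we have
$$\|F_1\|_{L^{2d}(B_1^+)}+\|F_2\|_{L^{2d}(B_1^+)}\leq C\sqrt r.$$
Let $w\in W^{1,2}(B_1^+)$ vanish on $H\cap\partial B_1$ and satisfy $\int\nabla w\cdot\nabla\phi=\int(F_1\cdot\nabla\phi+F_2\phi)$ for all such $\phi$. Its even extension solves a Dirichlet problem in $B_1$. The $L^\infty$ estimate for data in $L^q$, $q>d$ \cite[Theorem 8.16]{GT} gives $\|w\|\leq C\sqrt r$. We take $W:=v_{y,r}-w$. \qed

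\end{document}
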